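# Random variate generators with bounded worst-case time for the Poisson-Poisson and related distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact generator for the Poisson-Poisson (generalized Poisson) distribution that halts after at most three iterations, for all $p>0$ and $\lambda\in[0,1]$. The expected number of iterations is at most $\min(7/4,\,1+1/p)$, whatever the value of $\lambda$. We assume exact real arithmetic with elementary functions at unit cost, and need no routine for factorials. The worst-case time is also bounded by an absolute constant for two related classes. The first is the total progeny of a critical or subcritical branching process with log-concave offspring law, given the number of ancestors, the offspring mean and variance, and unit-cost access to the progeny probabilities. The second is the Ressel family, given unit-cost access to the gamma function.

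## 1. Introduction

Let $p>0$ and $\lambda\in[0,1]$. The Poisson-Poisson distribution of Consul and Jain (1973) has probabilities

$$p_n=\frac{p(\lambda n+p)^{n-1}e^{-(\lambda n+p)}}{n!},\qquad n\ge0. \tag{1}$$

It is the law of the total progeny of a branching process with a Poisson($p$) number of ancestors and Poisson($\lambda$) offspring. Other choices of these two laws give the Lagrange distributions of Consul and Shenton (1972). Three subfamilies of (1) serve as benchmarks: the Poisson distribution ($\lambda=0$), the Abel distribution ($\lambda=1$), and the Haight mixture distribution ($\lambda=p$).

Write $N$ for the number of iterations of a generator. Devroye (1989) proved that $E(N)$ can be bounded uniformly in $(p,\lambda)$, using three rejection algorithms on three regions of the parameter space. On the region $p\le1+\lambda$ his $E(N)$ reaches $6.26\ldots$. As $p\to\infty$ it tends to one for each fixed $\lambda<1$, but to $2.48\ldots$ for $\lambda=1$. He suggested that the inverse gaussian limit law of Consul and Shenton (1973) might lead to something better.

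Devroye (1992) later gave a branching method and a rejection method for general Lagrange distributions. Further generators for (1) are studied by Famoye (1997), Demirtas (2017), and Bar-Lev and Ridder (2018). None of the exact methods in these papers has, to our knowledge, a deterministic time bound.

Such bounds were recently obtained for the gamma, Poisson and binomial families by Greaves (2026), and for log-concave densities with known mode by Devroye (2026). Both use the acceptance-complement method of Kronmal and Peterson (1981). The second paper also sketches an extension to unimodal densities with known mode and tail bounds. For $\lambda>0$, however, (1) is not log-concave and no formula for its mode is available. For $\lambda=1$ its mean is infinite.

**Main Theorem.** *For all $p>0$ and $\lambda\in[0,1]$, the generator of section 5 returns a variate with law (1), and*

$$N\le3\ \text{ always},\qquad E(N)\le\min\left(\frac74,\ 1+\frac1p\right).$$

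*It uses at most 13 uniform variates, and a number of elementary operations bounded by an absolute constant.*

Thus the uniform bound on the expected time becomes a bound on the time itself, and asymptotic optimality holds uniformly in $\lambda$ at an explicit rate. For the benchmarks this means the following.

A. In the Poisson case we recover the existence of a loop-free generator. The one of Greaves uses fewer uniform variates, so our contribution concerns $\lambda>0$.

B. In the Abel case the limit of $E(N)$ drops from $2.48\ldots$ to $1$.

C. For the Haight mixture the bound on $E(N)$ drops from $2.56\ldots$ to $7/4$.

Section 2 compares (1) with a shifted inverse gaussian density, and section 3 shows how to stop a rejection algorithm early without bias. Section 4 treats Lagrange distributions with a given number of ancestors, when their probabilities and the first two offspring moments are available. The worst-case time there is bounded uniformly over the number of ancestors and over all log-concave offspring laws of mean at most one. Section 5 contains the main generator. In section 6, with the gamma function available, we bound the worst-case time for the Ressel densities and reduce $E(N)-1$ from the order $(\log p)/p$ of Devroye (1989) to $O(p^{-2})$. Proofs are collected in section 7.

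Real numbers are handled exactly. The elementary operations are arithmetic, comparison, rounding, square root, exp, log, sin and cos. Each of these, and each uniform $[0,1]$ variate, costs one unit. The standard normal density is denoted by $\phi$.

## 2. Inequalities for the distribution

Write Stirling's formula as $\Gamma(t+1)=\sqrt{2\pi t}\,(t/e)^te^{\rho(t)}$. For $t>0$ we have $\rho(t)>0$ and $1/(12t)-1/(360t^3)<\rho(t)<1/(12t)$ (DLMF, §5.11(ii)). In particular $t\rho(t)>0.08$ for $t\ge1$.

For $t,\mu>0$ put $s=(t+2\mu)/3$ and $z=(t-\mu)/\sqrt s$, and define $L=L(t,\mu)$ by

$$\frac{\mu^{t-1}e^{-\mu}}{\Gamma(t+1)}=s^{-3/2}\phi(z)\,e^{L-\rho(t)}. \tag{2}$$

The weights $1/3$ and $2/3$ come from the classical inequality $t\log(t/\mu)-t+\mu\ge z^2/2$, familiar from the proofs of Bernstein's and Pinsker's inequalities. Its two sides agree through third order at $t=\mu$. The same weights make $s^{3/2}$ agree with $\mu\sqrt t$ through first order, and this is why $L$ is small.

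**Lemma P1. The error term.**

(a) $L\le1/(4\min(t,\mu))$.

(b) *If $z^2\le3$, then $L\ge0$. If $\mu\le t$ and $z^2\ge6$, then $L\le0$.*

(c) *If $t$ is a positive integer and $\mu\ge1$, then $(\mu+1)(L-\rho(t))\le37/64$. If moreover $t\ge11$, then $(\mu+1)L\le37/64$.*

We use (2) along the line $t=x$, $\mu=\lambda x+p$. Define

$$\beta=\frac{1+2\lambda}3,\qquad s(x)=\beta x+\frac{2p}3,$$

and, wherever $s(x)>0$,

$$z(x)=\frac{(1-\lambda)x-p}{\sqrt{s(x)}}=\frac{(1-\lambda)s(x)-p}{\beta\sqrt{s(x)}},\qquad g(x)=\frac{p\,\phi(z(x))}{s(x)^{3/2}}. \tag{3}$$

Lemma D2 will show that $g$ is a probability density. For $n\ge1$, let $p_n^*$ be (1) with $n!$ replaced by $\sqrt{2\pi n}\,(n/e)^n$. Then

$$p_n^*=p_ne^{\rho(n)}=g(n)\,e^{L(n,\lambda n+p)}. \tag{4}$$

Bounding $g$ by its minimum on $[n-\frac12,n+\frac12]$ would cost a first-order term. We cancel that term by reflecting about $n$. Let

$$\bar g_n(h)=\tfrac12\big(g(n+h)+g(n-h)\big),\qquad |h|\le\tfrac12.$$

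**Lemma P2. Reflection.** *For $p\ge1$, $n\ge0$ and $|h|\le1/2$, we have $s(n\pm h)>0$ and*

$$\bar g_n(h)\ge g(n)\exp\left(-\frac{p^2}{8s(n)^3}\right).$$

We also need one atom that is not too light. For $p\ge1$ set $\delta=1/(p+1)$. If $p\le5$, let $m=0$. If $p>5$, let

$$m=\left\lceil\frac{s_1-2p/3}{\beta}\right\rceil,\qquad s_1=\frac{4p^2}{\big(\beta\sqrt3+\sqrt{3\beta^2+4p(1-\lambda)}\big)^2}. \tag{5}$$

**Lemma P3. An explicit atom.** *For $p\ge1$ we have $p_m\ge\delta^3$. If $p>5$, then $m\ge1$ and $p_m^*\ge2.3\,\delta^3$.*

Hence $q_n=p_n-\delta^3\mathbf 1_{\{n=m\}}$ is nonnegative.

**Lemma P4. The dominating curve.** *Let $p\ge1$ and $|h|\le1/2$. Then $q_n\le e^{\delta}\bar g_n(h)$ for all $n\ge0$, and $p_n^*\le e^\delta\bar g_n(h)$ for all $n\ge11$.*

## 3. Design of a generator with a deadline

Stopping a rejection algorithm after $J$ failures and returning a default value normally biases the output. The bias disappears if the mass given to the default is first removed from the target.

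**Lemma D1. Stopped rejection.** *Let $f$ and $r$ be densities with respect to counting or Lebesgue measure. Let $0<\delta<1$, $J\ge1$ and $C=1+\delta+\dots+\delta^{J-1}$, and assume $f\ge\delta^Jr$. Suppose that, for every measurable set $D$, an iteration accepts a value in $D$ with probability $C^{-1}\int_D(f-\delta^Jr)$.*

*Run independent iterations until one accepts or $J$ have failed. In the latter case return an independent variate with density $r$. Then the output has density $f$, $N\le J$, and $E(N)=C$.*

The case $J=1$ is the acceptance-complement method, which Greaves (2026) applies to the Poisson law with $r$ supported on three atoms. With $J=3$, a reserve of mass $\delta^3$ pays for a rejection constant larger than $1+\delta$. This matters for the Abel distribution, whose largest atom has order $p^{-2}$. By Lemmas P3 and P4, our dominating curve is so tight that a single atom is a sufficient reserve.

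Candidates come from the two-root method of Michael, Schucany and Haas (1976), written so as to include $\lambda=1$.

**Lemma D2. The candidate.** *Let $Z$ be standard normal and $U$ an independent uniform variate. Set*

$$S=\frac{4p^2}{\big(\beta|Z|+\sqrt{\beta^2Z^2+4p(1-\lambda)}\big)^2}.$$

*If $U(p+(1-\lambda)S)>p$, replace $S$ by $p^2/((1-\lambda)^2S)$. Then $Y=(S-2p/3)/\beta$ has density $g$.*

## 4. A universal method for Lagrange distributions

In this section the offspring variable $\xi$ is any nonnegative integer random variable with mean $\lambda\le1$ and variance $\sigma^2\in(0,\infty)$. Let $S_n$ be the sum of $n$ independent copies of $\xi$. The total progeny $T$ of $k\ge1$ ancestors has probabilities (Dwass, 1969)

$$f_n=\frac kn\,P(S_n=n-k),\qquad n\ge1.$$

We assume that $k,\lambda,\sigma$ are known and that $f_n$ can be evaluated at unit cost. Put

$$v_x=\sqrt{1+x\sigma^2},\qquad b=\frac{k^2}{\sigma^2},\qquad \nu=\frac k{1-\lambda},\qquad \tau^2=\frac{k\sigma^2}{(1-\lambda)^3}.$$

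For $\lambda<1$, $\nu$ and $\tau^2$ are the mean and variance of $T$. For $\lambda=1$ we set $\nu=\infty$ and do not use $\tau$. Suppose that we know a constant $K$ with

$$\max_jP(S_n=j)\le K/v_n\qquad\text{for all }n\ge1. \tag{6}$$

By the local limit theorem, such a $K$ exists for every $\xi$. It does not involve $k$.

A law on the integers is log-concave if its support is an interval and its probabilities form a log-concave sequence. This class is closed under convolution. Bobkov, Marsiglietti and Melbourne (2022, Theorem 1.1) show that the largest atom $M$ of a log-concave variable $S$ satisfies

$$\frac1{\sqrt{1+12\operatorname{Var}S}}\le M\le\frac2{\sqrt{1+4\operatorname{Var}S}}. \tag{7}$$

So $K=2$ works for every log-concave $\xi$.

If $\nu\ge b/14$, define

$$H(x)=K\min\left(\frac{28}{\sqrt{bx}},\ \frac{\sqrt b}{x^{3/2}}\right)\mathbf 1_{\{x>0\}}.$$

Otherwise let $\Delta(x)$ be the distance from $x$ to $[\nu-1,\nu]$, and define

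$$H(x)=\frac{28K}{\sqrt{bx}}\mathbf 1_{\{0<x\le\nu/2\}}+\frac{\sqrt2K}{\sqrt{1+\tau^2}}\min\left(2,\ \frac{7\tau^2}{\Delta(x)^2}\right).$$

In both cases $H$ is a sum of at most four pieces, each a constant or a shifted power. A variate with density proportional to $H$ is therefore obtained in bounded time by choosing a piece and inverting.

**Lemma U1. Upper bound.** *We have $f_n\le H(x)$ for $n-1<x\le n$, and $\int H\le32K$.*

**Lemma U2. Lower bound.** *Let $\xi$ be log-concave. Define $I$ as follows:*

- *if $\nu\ge72b$, it is the set of integers in $[36b,72b]$;*
- *if $\nu<72b$ and $\tau\ge6$, it is the set of integers in $[\nu,\nu+\tau/6]$;*
- *otherwise it consists of one positive integer maximizing $f_n$ subject to $|n-\nu|<12$.*

*Then $I$ is nonempty, and $f_n\ge1/(2000|I|)$ for $n\in I$.*

**Universal generator, log-concave offspring**

```
[SET-UP]
K ← 2, δ ← 64/65, C ← 65(1 − δ^500).
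Compute H, ∫H and I. Let r be the uniform law on I.

[GENERATOR]
REPEAT at most 500 times
    Generate Y with density H/∫H, and a uniform variate V.
    X ← ⌈Y⌉.
    IF X ≥ 1 and V·C·H(Y)/∫H ≤ f_X − δ^500·r_X THEN RETURN X.
RETURN a uniformly distributed element of I.
```

**Theorem U1. Complexity.** *Under the assumptions of this section, ordinary rejection from $H$ generates $T$ with $E(N)\le32K$ for every $k$. If $\xi$ is log-concave, the algorithm above generates $T$ with $N\le500$ and $E(N)<65$. Its total time, set-up included, is then bounded by a constant that depends neither on $k$ nor on the law of $\xi$.*

The second statement covers Poisson, binomial and geometric offspring, and hence the Borel-Tanner and Consul families. We have not optimized the constants. For (1), the inequalities of section 2 give far smaller ones.

## 5. The Poisson-Poisson generator

### 5.1. The case $p\ge1$

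**Poisson-Poisson generator**

```
[SET-UP]
β ← (1 + 2λ)/3, δ ← 1/(p + 1), C ← 1 + δ + δ².
IF p ≤ 5 THEN m ← 0 ELSE compute m from (5).

[GENERATOR]
REPEAT at most three times
    Generate Y as in Lemma D2, and a uniform variate V.
    X ← ⌊Y + 1/2⌋.
    IF X ≥ 0 THEN
        IF V·C·(g(Y) + g(2X − Y))/2 ≤ q_X THEN RETURN X.
RETURN m.
```

**Theorem C1. Validity and complexity.** *For $p\ge1$ and $\lambda\in[0,1]$, the output has law (1), $N\le3$, and*

$$E(N)=1+\frac1{p+1}+\frac1{(p+1)^2}\le\min\left(\frac74,\ 1+\frac1p\right).$$

### 5.2. The case $p<1$

For $n\ge1$, the ratio of (1) at $(p,\lambda)$ to (1) at $(1,\lambda)$ is

$$a_n=pe^{1-p}\left(\frac{\lambda n+p}{\lambda n+1}\right)^{n-1}\le1.$$

Generate $X$ with parameters $(1,\lambda)$. If $X\ge1$, keep it with probability $a_X$. In all other cases return $0$. Every positive integer then has the correct probability, and therefore so does $0$.

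### 5.3. Removing the factorial

The test above involves $X!$. Series methods decide such tests in bounded expected time, which is not enough here. We use instead the random weight of Greaves (2026, Lemma 3). Let

$$\Phi(\theta)=1-\theta\cot\theta+\log\frac{\theta}{\sin\theta},\qquad|\theta|<\pi,$$

with $\Phi(0)=0$. Hankel's integral (DLMF, eq. 5.9.2_5) gives

$$\frac{(n/e)^n}{n!}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n\Phi(\theta)}\,d\theta,\qquad n\ge1. \tag{8}$$

Let $Z'$ be a further standard normal variate, drawn afresh in each iteration. Put $W_n=\exp(Z'^2/2-n\Phi(Z'/\sqrt n))$ if $|Z'|<\pi\sqrt n$, and $W_n=0$ otherwise. For $n\le10$ let $\hat q_n=q_n$, which needs only the constants $0!,\dots,10!$. For $n\ge11$ let

$$\hat q_n=p_n^*W_n-\delta^3\,\mathbf 1_{\{n=m\}}\frac{\mathbf 1_{\{|Z'|\le1\}}}{2\phi(Z')}.$$

The subtracted mass is randomized too, so that $\hat q_m$ stays nonnegative.

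**Theorem C2. Elementary operations suffice.** *Theorem C1 remains true when $q_X$ is replaced by $\hat q_X$. Together with section 5.2, this generator has all the properties stated in the Main Theorem.*

## 6. The Ressel densities

The Ressel density with parameter $p>0$ is

$$f(x)=\frac{p\,x^{x+p-1}e^{-x}}{\Gamma(x+p+1)},\qquad x>0.$$

It equals $p$ times the left side of (2) at $t=x+p$, $\mu=x$, so Lemma P1 applies again. In this section the gamma function has unit cost.

We use Lemma D1 with a candidate density $g_R$. A candidate $Y$ is accepted when $Y>0$ and $VCg_R(Y)\le f(Y)-\delta^Jr(Y)$, where $V$ is uniform. There are two settings.

A. For $p\ge4$, let $g_R$ be the density of $p^2/Z^2-p/3$, with $Z$ standard normal. Let $r$ be uniform on $[(p^2-p)/3,\ p^2-p/3]$. Take $J=2$ and $\delta=\exp\big(3/(2p(p-2))\big)-1$.

B. For $p<4$, let $g_R$ be proportional to the function equal to $1.13\,px^{p-1}$ on $(0,1]$ and to $px^{-3/2}/\sqrt{2\pi}$ on $(1,\infty)$. Let $r(x)=px^{p-1}$ on $(0,1]$. Both can be sampled by inversion. Take $J=26$ and $\delta=4/5$.

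**Theorem R1. Complexity.** *Both generators are exact. For $p\ge4$,*

$$N\le2,\qquad E(N)=\exp\left(\frac{3}{2p(p-2)}\right).$$

*For $0<p<4$ we have $N\le26$ and $E(N)<5$.*

## 7. Appendix

**Proof of Lemma P1.** Put $u=\mu/t$ and $y=(u-1)^2/(1+2u)$, so that $z^2=3ty$. Substitution in (2) gives $L=A-tB$, where

$$A=\frac32\log\frac{1+2u}3-\log u,\qquad B=u-1-\log u-\frac32y.$$

The functions $A,B,y$ vanish at $u=1$, where all the claims are trivial. Differentiation in $u$ gives

$$A'=\frac{u-1}{u(1+2u)},\qquad B'=yA',\qquad y'=2\kappa A',\qquad\text{where }\ \kappa(u)=\frac{u(u+2)}{1+2u}.$$

The function $\kappa$ is increasing, $\kappa(1)=1$, and $\kappa(u)\ge u$ for $u\le1$.

On either side of $u=1$ we may take $A>0$ as the independent variable. Then $dB/dA=y$ and $d^2B/dA^2=2\kappa$. Writing $u_a$ for the point on that side at which $A$ equals $a$, Taylor's formula yields

$$\frac B{A^2}=\int_0^12(1-\theta)\,\kappa(u_{\theta A})\,d\theta.$$

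Hence $B/A^2\ge u$ for $u<1$. For $u>1$, the ratio $B/A^2$ is at least $1$ and increases with $u$. Since $(A-2tB)^2\ge0$, we also have

$$tL\le\frac{A^2}{4B}. \tag{9}$$

This proves (a).

As $y$ increases with $A$, we have $B\le Ay$, so $L\ge A(1-z^2/3)$. For $u<1$, $y$ is concave in $A$, so $B\ge Ay/2$ and $L\le A(1-z^2/6)$. This proves (b).

For $u<1$, both claims in (c) follow from $(\mu+1)L\le(\mu+1)/(4\mu)\le1/2$. For $u>1$ we use three values of $u$.

| $u$ | $A$ | $B$ | $A^2/(4B)$ |
|---|---|---|---|
| 2 | 0.073091… | 0.0068528… | < 0.195 |
| 4 | 0.26162… | 0.11370… | < 0.151 |
| 7 | 0.46824… | 0.45408… | not needed |

Write $(\mu+1)(L-\rho(t))=(u+1/t)(tL-t\rho(t))$. By (9) and the monotonicity of $B/A^2$, this is at most

- $3(0.25-0.08)=0.51$ for $1<u\le2$;
- $5(0.195-0.08)=0.575$ for $2\le u\le4$;
- $8(0.151-0.08)=0.568$ for $4\le u\le7$.

All three are below $37/64=0.578125$. For $u\ge7$ we have $(A-B)'=(1-y)A'<0$, so $A-B<0.015$, while $B>0.45$. Thus $L<\rho(1)$ if $t=1$, and $L<0$ if $t\ge2$.

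Finally let $t\ge11$. For $1<u\le2$, (9) gives $(\mu+1)L\le(2+1/11)/4<37/64$. The ratio $B/A=A\cdot B/A^2$ increases on $u>1$ and exceeds $1/11$ at $u=2$. So $L<0$ for $u\ge2$. ∎

**Proof of Lemma P2.** Let $s=s(n)\ge2p/3$ and $\epsilon=\beta h/s$. Then $|\epsilon|\le3/4$ and $s(n\pm h)=s(1\pm\epsilon)>0$. Put

$$w=\frac1{1-\epsilon^2}\in\left[1,\frac{16}7\right],\qquad a=\frac{p^2}{8s^3}\le\frac{27}{64p}\le\frac{27}{64}.$$

By (3), $z(x)^2$ equals $p^2/(\beta^2s(x))$ plus an affine function of $x$. The affine part cancels under reflection, so

$$\log\frac{\sqrt{g(n+h)g(n-h)}}{g(n)}=\frac34\log w-\frac{p^2h^2}{2s^3}\,w\ \ge\ -a+\left[\frac34\log w-\frac{27}{64}(w-1)\right].$$

The bracket is concave in $w$, vanishes at $1$, and exceeds $0.07$ at $16/7$. It is therefore nonnegative. The inequality of the arithmetic and geometric means completes the proof. ∎

**Proof of Lemma P3.** The concave function $3\log(p+1)-p$ is nonnegative at $0$ and at $5$. Hence $p_0=e^{-p}\ge\delta^3$ for $p\le5$.

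Let $p>5$. From (3),

$$z'(x)=\frac{p+(1-\lambda)s(x)}{2s(x)^{3/2}}>0. \tag{10}$$

The number $s_1$ in (5) solves $p=(1-\lambda)s_1+\beta\sqrt{3s_1}$. Thus $x_1=(s_1-2p/3)/\beta$ satisfies $z(x_1)=-\sqrt3$. Since $z(0)=-\sqrt{3p/2}<-\sqrt3$, we have $x_1>0$. So $m\ge1$ and $s_1>2p/3>4/3$. Using $\beta=1-\frac23(1-\lambda)$,

$$p=\sqrt{3s_1}+(1-\lambda)\left(s_1-\tfrac23\sqrt{3s_1}\right)\ge\sqrt{3s_1}.$$

Consequently $s(m)\le s_1+1\le(p^2+3)/3\le(p+1)^2/3$.

Next, $z(m)\ge-\sqrt3$ by (10). Also $z(m)<1$, because $(1-\lambda)m-p\le(1-\lambda)x_1-p+1<1$ and $s(m)>1$. By (4) and Lemma P1(b),

$$p_m^*\ge g(m)\ge3^{3/2}\phi(\sqrt3)\,p\,\delta^3>0.46\,p\,\delta^3>2.3\,\delta^3.$$

Finally, $p_m\ge e^{-1/12}p_m^*>\delta^3$. ∎

**Proof of Lemma P4.** Let $n\ge1$ and $\mu=\lambda n+p\ge p\ge1$. Since $(2\mu+1)^3\ge8\mu^2(\mu+1)$,

$$\frac{p^2}{8s(n)^3}\le\frac{27\mu^2}{8(2\mu+1)^3}\le\frac{27}{64(\mu+1)}.$$

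Combining this with (4) and Lemmas P1(c) and P2, we obtain

$$\log\frac{p_n}{\bar g_n(h)}\le\frac{37}{64(\mu+1)}+\frac{27}{64(\mu+1)}=\frac1{\mu+1}\le\delta.$$

For $n\ge11$, the second part of Lemma P1(c) gives the same bound for $p_n^*$.

For $n=0$ we have

$$\frac{p_0}{g(0)}=\sqrt{2\pi}\,(2/3)^{3/2}\sqrt p\,e^{-p/4}.$$

This is maximal at $p=2$, where it is below $1.18$. It decreases afterwards, and is below $0.88$ for $p\ge5$. For $p\le5$ we have $m=0$ and $\delta^3/p_0=e^p/(p+1)^3\ge e^2/27>0.27$, so $q_0\le0.73\,p_0$. In all cases $q_0\le g(0)$. Lemma P2 now gives $q_0\le e^{27/(64p)}\bar g_0(h)$, and $27/(64p)\le1/(2p)\le\delta$. ∎

**Proof of Lemma D1.** An iteration succeeds with probability $(1-\delta^J)/C=1-\delta$. For $1\le i\le J$, iteration $i$ is thus reached with probability $\delta^{i-1}$, whence $E(N)=C$. The output has density $C\cdot(f-\delta^Jr)/C+\delta^Jr=f$. ∎

**Proof of Lemma D2.** Suppose $\lambda<1$. In terms of $s=s(x)$, the equation $z(x)^2=Z^2$ reads $((1-\lambda)s-p)^2=\beta^2Z^2s$. The initial value of $S$ is its smaller root, and the product of the roots is $p^2/(1-\lambda)^2$. It follows that the values of $p/(p+(1-\lambda)s)$ at the two roots add up to one. So each root is selected with that probability. Since $|Z|$ has density $2\phi$, (10) shows that $Y$ has density

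$$2\phi(z(x))\,z'(x)\,\frac p{p+(1-\lambda)s(x)}=g(x).$$

For $\lambda=1$ there is one root, it is always selected, and the same formula holds. ∎

**Proof of Lemma U1.** Let $d_n=(1-\lambda)n-k$, so that $S_n=n-k$ means $S_n-ES_n=d_n$. We first show that

$$f_n\le\frac K{v_n}\min\left(\frac kn,\ \frac{7k\sigma^2}{d_n^2}\right). \tag{11}$$

The first bound is (6). For the second, let $n\ge2$ and split $S_n$ into independent sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If $S_n=n-k$, one of the two deviates from its mean by at least $|d_n|/2$. Apply Chebyshev's inequality to that sum, and (6) to the other, which has at least $n/3$ terms. Adding the two cases gives

$$P(S_n=n-k)\le\frac{4n\sigma^2}{d_n^2}\cdot\frac{\sqrt3K}{v_n},$$

and $4\sqrt3<7$. For $n=1$, Markov's inequality gives $P(\xi\le1)\ge1/2$, so $\xi$ has an atom of mass at least $1/4$. Then $K/v_1\ge1/4$, and Chebyshev's inequality alone yields (11).

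Since $v_n\ge\sigma\sqrt n$, (11) gives $f_n\le K\sqrt b\,n^{-3/2}$ for all $n$. For $n\le\nu/2$ we have $|d_n|\ge k/2$, and so $f_n\le28K/\sqrt{bn}$.

Suppose $\nu\ge b/14$. The first term in the minimum defining $H$ is the smaller one only when $x\le b/28\le\nu/2$. Hence $f_n\le H(n)$. Moreover $H$ decreases on $(0,\infty)$, and $\int H=4\sqrt{28}\,K<32K$.

Suppose $\nu<b/14$. The first summand of $H$ takes care of $n\le\nu/2$, and its integral is at most $2\sqrt{28}\,K$. For $n>\nu/2$ we have

$$\frac kn\le2(1-\lambda),\qquad \frac{k\sigma^2}{d_n^2}=\frac{(1-\lambda)\tau^2}{(n-\nu)^2},\qquad v_n\ge\frac{v_\nu}{\sqrt2}\ge\frac{(1-\lambda)\sqrt{1+\tau^2}}{\sqrt2}.$$

Also $\Delta(x)\le|n-\nu|$ for $n-1<x\le n$. By (11), the second summand dominates $f_n$ there. Its integral is

$$\frac{\sqrt2K\,(2+4\sqrt{14}\,\tau)}{\sqrt{1+\tau^2}}\le\sqrt{456}\,K$$

by the Cauchy-Schwarz inequality. Finally, $2\sqrt{28}+\sqrt{456}<32$. ∎

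**Proof of Lemma U2.** Let $S$ be log-concave, with distribution function $F$ and largest atom $M$. We claim that $P(S=j)\ge M/6$ for every integer $j$ with $|j-ES|\le\sqrt{\operatorname{Var}S}/6$.

Replacing $S$ by $-S$ if necessary, assume that $j$ is at most a mode. On the support, $F(i)/P(S=i)=\sum_{l\ge0}P(S=i-l)/P(S=i)$ is nondecreasing in $i$, by log-concavity. At the mode it is at most $1/M$. Hence $P(S=i)\ge MF(i)$ and $F(i-1)\le(1-M)F(i)$ for all $i\le j$. With $\alpha=F(j)$, we get

$$E(j-S)_+=\sum_{i<j}F(i)\le\frac\alpha M,\qquad E(S-j)_+\ge\sum_{l\ge0}(1-\alpha-lM)_+\ge\frac{(1-\alpha)^2}{2M}.$$

If $\alpha\le1/6$, then $ES-j\ge13/(72M)$. By (7) this exceeds $\sqrt{\operatorname{Var}S}/6$, a contradiction. So $P(S=j)\ge M\alpha\ge M/6$, as claimed.

Applying the claim and (7) to $S_n$, we find

$$f_n\ge\frac k{21\,n\,v_n}\qquad\text{whenever }|d_n|\le\frac{\sigma\sqrt n}6. \tag{12}$$

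We also use that a closed interval of length $\ell\ge1$ contains at least $\ell/2$ integers.

*Case $\nu\ge72b$.* As $\xi$ has an atom of mass at least $1/4$, (7) gives $\sigma\le4$. So $36b>1$ and $|I|\ge18b$. For $n\in I$ we have $|d_n|\le k\le\sigma\sqrt n/6$ and $v_n\le9k$. By (12), $|I|f_n\ge18/(21\cdot72\cdot9)=1/756$.

*Case $\nu<72b$, $\tau\ge6$.* Here $|I|\ge\tau/12$. Since $\tau^2=\nu^3/b<72\nu^2$, every $n\in I$ satisfies $n\le2.5\nu$. Moreover $0\le d_n\le(1-\lambda)\tau/6=\sigma\sqrt\nu/6$. By (12),

$$|I|f_n\ge\frac{\tau k}{12\cdot21\cdot2.5^{3/2}\,\nu v_\nu}\ge\frac1{1000}\sqrt{\frac{\nu\sigma^2}{1+\nu\sigma^2}}.$$

If $\lambda\ge1/2$, then $\nu\sigma^2\ge1/2$, because $E\xi^2\ge E\xi$ gives $\sigma^2\ge\lambda(1-\lambda)$. If $\lambda<1/2$, then $\nu\sigma^2=(1-\lambda)^2\tau^2\ge9$. Either way, $|I|f_n\ge1/(1000\sqrt3)>1/2000$.

*Remaining case.* Here $\tau<6$, and Chebyshev's inequality puts mass at least $3/4$ on the at most 24 integers with $|n-\nu|<12$. The heaviest has mass at least $1/32$. ∎

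**Proof of Theorem U1.** Ordinary rejection accepts $X=\lceil Y\rceil\ge1$ when $VH(Y)\le f_X$. By Lemma U1 it is exact, with $E(N)=\int H\le32K$.

In the log-concave case, $(64/65)^{500}<1/2000$, so $f\ge\delta^{500}r$ by Lemma U2. Also $\int H\le64<C<65$. The acceptance probabilities therefore lie in $[0,1]$, and an iteration returns $n$ with probability $(f_n-\delta^{500}r_n)/C$. Apply Lemma D1. The set-up takes a bounded number of elementary operations and at most 24 evaluations of $f_n$. ∎

**Proof of Theorem C1.** Since $e^\delta\le1+\delta+\delta^2=C$, Lemmas P3 and P4 give $0\le q_n\le C\bar g_n(h)$. An iteration thus returns $n\ge0$ with probability

$$\frac{q_n}C\int_{-1/2}^{1/2}\frac{2g(n+h)}{g(n+h)+g(n-h)}\,dh=\frac{q_n}C,$$

because the values of the integrand at $h$ and $-h$ add up to $2$. Apply Lemma D1 with $J=3$ and $r$ the unit mass at $m$. Finally, $\delta\le1/2$ gives $C\le7/4$, and $C<1/(1-\delta)=1+1/p$. ∎

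**Proof of Theorem C2.** By (8),

$$EW_n=\sqrt{\frac n{2\pi}}\int_{-\pi}^{\pi}e^{-n\Phi(\theta)}\,d\theta=e^{-\rho(n)}.$$

The variable $\mathbf 1_{\{|Z'|\le1\}}/(2\phi(Z'))$ has mean one. Hence $E\hat q_n=q_n$.

The standard expansions of $\theta\cot\theta$ and $\log(\sin\theta/\theta)$ show that $\Phi$ is a power series in $\theta^2$ with nonnegative coefficients and first term $\theta^2/2$. So $0\le W_n\le1$. By Lemma P4, $\hat q_n\le p_n^*\le C\bar g_n(h)$ for $n\ge11$.

Nonnegativity needs checking only when $n=m\ge11$ and $|Z'|\le1$. The power series then gives $m\Phi(Z'/\sqrt m)\le\Phi(1)<0.531$. By Lemma P3,

$$p_m^*W_m\,\phi(Z')\ge2.3\,\delta^3\,\frac{e^{-0.531}}{\sqrt{2\pi}}>\frac{\delta^3}2,$$

so $\hat q_m\ge0$.

Thus $\hat q_n/(C\bar g_n(h))$ always lies in $[0,1]$ and has mean $q_n/(C\bar g_n(h))$. The conditional probability of acceptance given $Y$ is unchanged, and so are the laws of the output and of $N$.

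The Box-Muller transformation produces $Z$ and $Z'$ from two uniform variates. With $U$ and $V$, an iteration uses four. Section 5.2 adds one more variate, and has $E(N)=7/4<1+1/p$. The total is at most $3\cdot4+1=13$. The set-up, each iteration and the step in section 5.2 each take a bounded number of elementary operations. ∎

**Proof of Theorem R1.** By Lemma D1, it suffices to check $\delta^Jr\le f\le Cg_R$.

Let $p\ge4$. In (2) take $t=x+p$ and $\mu=x$, so that $s=x+p/3$ and $z=p/\sqrt s$. Then $g_R=ps^{-3/2}\phi(z)$ and $f=g_Re^{L-\rho(t)}$. If $z^2\ge6$, then $L\le0$ by Lemma P1(b). Otherwise $x>p(p-2)/6$, and Lemma P1(a) gives $L\le3/(2p(p-2))$. So $f\le(1+\delta)g_R$.

On the support of $r$ we have $1\le z^2\le3$. There $L\ge0$ and $g_R=z^3\phi(z)/p^2\ge\phi(1)/p^2$. Since $r=3/(2p^2)$ there,

$$f\ge\tfrac23e^{-1/48}\phi(1)\,r>0.15\,r,$$

whereas $\delta^2\le(e^{3/16}-1)^2<0.05$.

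Let $p<4$. On $(0,1]$ we have $e^{-1}\le x^xe^{-x}\le1$ and $0.8856\le\Gamma(x+p+1)\le120$. Hence $r/(120e)\le f\le1.13\,r$ there, and $(4/5)^{26}<1/(120e)$. For $x>1$, the inequalities $x^te^{-x}\le(t/e)^t$ and $\rho(t)>0$ give

$$f(x)\le\frac p{x\sqrt{2\pi t}}\le\frac{px^{-3/2}}{\sqrt{2\pi}}.$$

The function defining $g_R$ therefore dominates $f$. Its integral is at most $1.13+8/\sqrt{2\pi}<4.4$, while $C=5(1-(4/5)^{26})$ lies between $4.9$ and $5$. ∎

## References

Bar-Lev, S. and Ridder, A. (2018). Monte Carlo methods for insurance risk computation. arXiv:1807.02201.

Bobkov, S.G., Marsiglietti, A. and Melbourne, J. (2022). Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.* 31. arXiv:2007.11030.

Consul, P.C. and Jain, G.C. (1973). A generalization of the Poisson distribution. *Technometrics* 15, 791–799.

Consul, P.C. and Shenton, L.R. (1972). Use of Lagrange expansion for generating discrete generalized probability distributions. *SIAM J. Appl. Math.* 23, 239–248.

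Consul, P.C. and Shenton, L.R. (1973). Some interesting properties of Lagrangian distributions. *Comm. Statist.* 2, 263–272.

Demirtas, H. (2017). On accurate and precise generation of generalized Poisson variates. *Comm. Statist. Simulation Comput.* 46.

Devroye, L. (1989). Random variate generators for the Poisson-Poisson and related distributions. *Comput. Statist. Data Anal.* 8, 247–278.

Devroye, L. (1992). The branching process method in Lagrange random variate generation. *Comm. Statist. Simulation Comput.* 21, 1–14.

Devroye, L. (2026). The acceptance-complement method revisited. arXiv:2607.21275.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 5.

Dwass, M. (1969). The total progeny in a branching process and a related random walk. *J. Appl. Probab.* 6, 682–686.

Famoye, F. (1997). Generalized Poisson random variate generation. *Amer. J. Math. Management Sci.* 17, 219–237.

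Greaves, D. (2026). Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539.

Kronmal, R.A. and Peterson, A.V. (1981). A variant of the acceptance-rejection method for computer generation of random variables. *J. Amer. Statist. Assoc.* 76, 446–451.

Michael, J.R., Schucany, W.R. and Haas, R.W. (1976). Generating random variates using transformations with multiple roots. *Amer. Statist.* 30, 88–90.
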